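# On Controllability, Abnormal Extremals and the Topology of Admissible Sets in Lagrange Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of bounded measurable controls that steer a smooth nonlinear system between two points in free time, with the uniform topology. If the system is controllable inside every connected open set, then the regular part of this set is weakly homotopy equivalent to the space of all paths between the points. Under the same assumption, abnormal extremals of arbitrary corank do not change the homotopy groups in degrees below the least difference between their Morse index and their corank. For analytic systems in dimension at least 2, whose velocities are all attained by controls from a fixed ball, we obtain an alternative that assumes no controllability. Either some abnormal extremal has a nonnegative second variation, or every admissible set has the weak homotopy type of the path space.

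**Key words:** Lagrange problem, abnormal extremals, Morse index, controllability, end-point mapping, Serre fibration

**AMS Subject Classifications:** 49K15, 93B05, 58E05, 55R05

## 1 Introduction

The aim of this paper is to describe the topology of the set on which the functional of a Lagrange problem is minimized, and to find out how abnormal extremals affect it.

Consider a smooth control system $\dot q=f(q,u)$, $u\in R^r$, on a connected $n$-dimensional manifold $M$, with free final time. We use the customary change of time and write it as

$$\dot q=e^{v}f(q,u),\qquad w=(v,u)\in W=L_\infty^{1+r}[0,1]. \tag{1.1}$$

The *admissible set* $\Omega\subset W$ consists of the controls steering $q^0$ to $q^1$. It carries the norm topology, which is the topology of weak extremum. Assigning to a control its trajectory maps $\Omega$ to the space $\mathcal P$ of all continuous paths from $q^0$ to $q^1$.

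Agrachev and Sarychev [4] showed that an abnormal extremal with positive definite second variation is isolated among admissible trajectories, and they computed the Morse index in corank 1. Conversely, an extremal whose index is at least its corank is not isolated [1, 5]; see also [6]. These results concern only the existence of nearby admissible trajectories. We ask how far the whole space $\Omega$ is from $\mathcal P$.

Call a connected open subset of $M$ a *domain*, and consider the following property.

**(C)** *In every domain, any point can be steered to any other without leaving the domain.*

The time of transfer is not restricted. For example, (C) holds when zero is interior to the convex hull of the velocities at each point. It also holds for control-affine systems whose controlled vector fields are bracket generating.

Our first result (Theorem 4.1) is that (C) alone makes the regular, that is non-abnormal, part of $\Omega$ weakly homotopy equivalent to $\mathcal P$. No symmetry, convexity or rank condition is assumed. If the equivalence is required in every domain, then (C) is also necessary.

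Next we put the abnormal extremals back. If (C) holds and each abnormal extremal in $\Omega$ has index at least its corank plus $m$, then $\Omega$ and $\mathcal P$ have the same homotopy groups in degrees below $m$ (Theorem 5.1). The corank is arbitrary and no nondegeneracy is needed. This rests on a theorem about level sets of smooth mappings (Theorem 3.1), whose range of degrees is sharp in every corank.

Finally, let the system be analytic, let $n\ge2$, and let all velocities be attained by controls from a fixed ball. Then either some abnormal extremal has a nonnegative second variation, or all admissible sets are weakly equivalent to path spaces (Theorem 5.2). Thus, in this class, if the second-order test eliminates every abnormal extremal, the differential constraint has no effect on the weak homotopy type.

Equivalences of this kind are known for distributions and for classes of control-affine systems in weaker topologies, where isolated trajectories do not occur [18, 10, 7]. In strong topologies rigid curves are an obstruction [8]. For bracket-generating distributions of constant growth, regular horizontal immersions and embeddings were classified in [16, 14]. Those theorems also keep track of tangent directions, which we do not. Homotopy classes of regular trajectories of nonlinear systems were studied in [9]. That certain corank 1 abnormal curves of infinite index are homotopically negligible was shown in [2]. For quadratic mappings, the relation between the index and the topology of the zero set appears in [1, 3, 13].

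The proof of Theorem 4.1 differs from constructions by Lie brackets. It never approximates a *family* of paths by trajectories, since (C) gives no direct means of doing so. It only retraces one trajectory at a time.

## 2 Preliminaries

Smooth means $C^\infty$. Let $F$ be a smooth mapping from an open subset of a Banach space to a finite-dimensional manifold. A point $x$ is *regular* if $F'(x)$ is onto, and *abnormal* otherwise. Its *corank* is the codimension of $\operatorname{Im}F'(x)$. A *multiplier* is a nonzero covector $\lambda$ annihilating this image. The corresponding *second variation* is the quadratic form $\lambda F''(x)$ on $\ker F'(x)$. The *Morse index* $\operatorname{ind}x\le\infty$ is the minimum, over all multipliers, of the negative inertia index of the second variation.

We apply these terms to the end-point mapping $w\mapsto F(x,w)$ of (1.1) with initial point $x$. A control is abnormal exactly when the adjoint equation has a nonzero solution $\psi$ such that

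$$H=0,\quad \partial H/\partial u=0\quad\text{a.e.},\qquad H=\langle\psi,f(q,u)\rangle. \tag{2.1}$$

These are the abnormal extremals of [4]. Conditions (2.1) do not depend on the parametrization and are inherited by subarcs. Hence a trajectory containing a regular subarc is regular.

Fix a Riemannian metric on $M$. An *$L_1$-family* is a family $(x_p,w_p)$, indexed by a compact metric space, in which $x_p$ is continuous and $w_p$ is bounded in $L_\infty$ and continuous in $L_1$. By the Gronwall inequality, existence of the trajectory is an open condition on $p$. The trajectory, and $F'_w(x_p,w_p)\xi$ for each fixed $\xi\in W$, depend continuously on $p$. In particular regularity is an open condition on $p$.

We need three topological facts. By convention $S^{-1}=\emptyset$, the disc $D^0$ is a point, and $(-1)$-connected means nonempty.

**Lemma 2.1** *Let $P$ be an open subset of a compact polyhedron of dimension at most $m$. Let $O$ be an open subset of a finite-dimensional affine bundle over $P$, and suppose that all fibres of $O$ are $(m-1)$-connected. Then $O$ has a continuous section.* □

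This is a case of Michael's finite-dimensional selection theorem [15]. Indeed $O$ is completely metrizable, and its fibres form a lower semicontinuous, equi-locally contractible family of closed subsets.

In particular, let $L$ be a Euclidean space with $\dim L\ge d+m$. Then a continuous mapping $P\to\operatorname{Hom}(L,R^d)$ can be approximated, within any positive continuous error, by one whose values are surjective. The reason is that the nonsurjective operators form a finite union of submanifolds of codimension at least $m+1$.

A mapping is a *Serre microfibration* if every homotopy of a disc in the base, once lifted at time zero, can be lifted on some initial time interval.

**Lemma 2.2 (Weiss [19, Lemma 2.2])** *A Serre microfibration with weakly contractible fibres is a Serre fibration.* □

Let $Y$ be a subset of a metric space $Z$. Call $x\in Z$ an *$m$-point for $Y$* if each neighborhood $U$ of $x$ contains a neighborhood $V$ such that every mapping $S^{j-1}\to V\cap Y$, $0\le j\le m$, extends to a mapping $D^j\to U\cap Y$.

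**Lemma 2.3** *Let $K$ be a compact polyhedron of dimension at most $m$, let $K_0$ be a subpolyhedron, and let $\varphi:K\to Z$ take values in the $m$-points for $Y$. For each $\varepsilon>0$ there is $\delta>0$ such that every mapping $K_0\to Y$ which is $\delta$-close to $\varphi$ extends to a mapping $K\to Y$ which is $\varepsilon$-close to $\varphi$.* □

This is the usual extension over skeleta. The defining property is uniform along the compact set $\varphi(K)$. One triangulates $K$ finely, sends the vertices outside $K_0$ to nearby points of $Y$, and fills the simplices in order of dimension.

## 3 Level Sets of Smooth Mappings: Abnormal Case

Let $Z$ be a level set of a smooth mapping $F$ as in Section 2, and let $Z^{reg}$ be the set of its regular points.

**Theorem 3.1 (Connectivity Theorem)** *Let $m\ge0$ be an integer, and suppose that $\operatorname{ind}x\ge\operatorname{corank}x+m$ at every abnormal point $x\in Z$. Then $Z^{reg}$ is dense in $Z$, and the inclusion $Z^{reg}\subset Z$ induces bijections on $\pi_j$ for $0\le j<m$.* □

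We first study $Z$ near an abnormal point $\hat x$ of corank $k$. Solve the regular part of the equations by the implicit function theorem. Near $\hat x$ this identifies $Z$ with the zero set of a smooth mapping $G$ into $R^k$, defined near the origin of $\ker F'(\hat x)$. Coranks of zeros are preserved, $G(0)=0$ and $G'(0)=0$. The second variations at $\hat x$ are the forms $\lambda B$, where $B=G''(0)$.

By compactness of the unit sphere of multipliers, there is a finite-dimensional subspace $L$ on which every $\lambda B$, $\lambda\ne0$, has negative index at least $k+m$. Passing to a complement of the common kernel, we may assume that $\xi\mapsto B(\xi,\cdot)|_L$ is injective on $L$. Considering $\pm\lambda$ gives $\dim L\ge2(k+m)$.

Give $L$ a Euclidean norm dominating the Banach norm. For some $c>0$, all forms

$$\lambda B(\xi,\xi)+c|\xi|^2,\qquad|\lambda|=1, \tag{3.1}$$

still have negative index at least $k+m$ on $L$. Put

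$$A(x)=G'(x)|_L,\qquad \omega(x)=\|A(x)\|^2,$$

using the Hilbert–Schmidt norm. A zero of $G$ at which $\omega>0$ has corank less than $k$. Below, $P$ is as in Lemma 2.1.

**Lemma 3.2** *Let $\lambda:P\to S^{k-1}$, $\tilde A:P\to\operatorname{Hom}(L,R^k)$ and $\eta:P\to(0,\infty)$ be continuous. There are continuous $\xi:P\to L$ and $\mu:P\to(-\infty,0]$ such that*

$$|\xi|=1,\qquad \lambda B(\xi,\xi)<-c,\qquad|\tilde A\xi-\mu\lambda|<\eta.\quad\square$$

**Proof:** Approximate $\tilde A$ within $\eta$ by a surjective family $A_1$. In the affine space $\{\zeta\in L\mid A_1\zeta=-\lambda\}$ consider the open set on which (3.1) is negative. This affine space is a hyperplane in $A_1^{-1}(R\lambda)$. The latter has codimension $k-1$ in $L$, so (3.1) has negative index at least $m+1$ on it.

In suitable affine coordinates, some of which may not occur, the restriction of (3.1) to the hyperplane is

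$$|\zeta_+|^2-|\zeta_-|^2+\zeta_0\qquad\text{or}\qquad|\zeta_+|^2-|\zeta_-|^2+\kappa,$$

with $\kappa$ constant. In the first case, and in the second with $\kappa<0$, the negative set is contractible. If $\kappa\ge0$, then $\dim\zeta_-\ge m+1$, and the negative set is homotopy equivalent to a sphere of dimension at least $m$.

Lemma 2.1 therefore gives a section $\zeta$. Take $\xi=\zeta/|\zeta|$ and $\mu=-1/|\zeta|$. □

**Lemma 3.3** *(i) There are a neighborhood $V$ of zero and a constant $C$ such that every continuous $x:P\to V$ admits a continuous $x^*$ with*

$$G(x^*)=0,\qquad\|x^*-x\|\le C|G(x)|^{1/2}.$$

*(ii) Given $h_0>0$, one can choose $V$ and $C$ so that, whenever $\omega(x)>0$ and $|G(x)|\le h_0\,\omega(x)$ on $P$, one can also arrange $\omega(x^*)>0$ on $P$.* □

**Proof:** Put $\varepsilon=c/16$. We work in a ball on which $\|G''-B\|\le\varepsilon$ and $G'''$ is bounded. Write $g=|G(x)|$, and $\lambda=G(x)/g$ when $g>0$.

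Suppose that $|\xi|=1$, $\lambda B(\xi,\xi)<-c$ and $|A(x)\xi-\mu\lambda|\le\varepsilon t$, where $t>0$. Taylor's formula gives

$$G(x+t\xi)=(g+t\mu)\lambda+t^2b,\qquad \lambda b\le-c/4,\qquad|b|\le C_0,$$

with $C_0=\|B\|+c$. Fix $0<\theta\le1/2$ with $\theta^2C_0^2\le c/8$. Since $|\rho\lambda+d|\le\rho+\lambda d+|d|^2/(2\rho)$ for $\rho>0$, we obtain

$$|G(x+t\xi)|\le g+t\mu-ct^2/8\qquad\text{if } t|\mu|\le g/2,\ \ t\le\theta\sqrt g. \tag{3.2}$$

(i) On the open set $\{g>0\}\subset P$ apply Lemma 3.2 to $A(x)$, with

$$\eta=\min\Big(1,\frac{\varepsilon\theta g}{1+\|A(x)\|+\sqrt g}\Big).$$

Put $t=\theta g/(|\mu|+\sqrt g)$. Since $|\mu|\le1+\|A(x)\|$, we have $\eta\le\varepsilon t$, and (3.2) applies.

If $|\mu|\ge\sqrt g$, then $t|\mu|\ge\theta g/2$. Otherwise $t^2\ge\theta^2g/4$. As $\mu\le0$, in both cases $|G(x+t\xi)|\le(1-\kappa)g$ with a fixed $\kappa\in(0,1)$. The step has length at most $\theta\sqrt g$, so it extends continuously by zero to $\{g=0\}$.

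Now iterate. The step lengths are bounded by a geometric series. If $V$ is small, the iterates stay in our ball and converge uniformly to the required $x^*$.

(ii) Let $C$ be the constant from (i), and $C_1$ a Lipschitz constant of $A$. Choose $h_1>0$ with $CC_1\sqrt{h_1}<1$, and put $h=g/\omega$. Where $h\le h_1$, the correction in (i) changes $A$ by less than $\|A\|$. It therefore suffices to reduce $h$ to $h_1$ first.

Since $A(0)=0$, after shrinking the ball we have $\omega''(\xi,\xi)\ge-2\varepsilon/h_0$ for unit vectors $\xi\in L$. Put

$$t=\theta_1\chi\sqrt\omega,\qquad\chi=\min\big(1,\max(0,2h/h_1-1)\big),$$

where $\theta_1>0$ is a small constant. On $\{h>h_1/2\}$ apply Lemma 3.2, with $\eta=\varepsilon t$, to the operator $\xi\mapsto A\xi-h(\omega'\xi)\lambda$. This gives $\xi$ and a real $\mu$ such that

$$|A\xi-\mu\lambda|<\varepsilon t,\qquad\mu\le h\,\omega'\xi.$$

For small $\theta_1$ we have $|\mu|\le2\sqrt\omega$. Since $\omega<2g/h_1$ on this set, a further decrease of $\theta_1$ ensures the conditions of (3.2), and also $\omega/2\le\omega(x+t\xi)\le2\omega$. Moreover,

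$$\omega(x+t\xi)\ge\omega+t\,\omega'\xi-\varepsilon t^2/h_0.$$

Together with (3.2) this yields

$$|G(x+t\xi)|-h\,\omega(x+t\xi)\le-ct^2/16.$$

Thus the step lowers $h$ by at least $c\theta_1^2\chi^2/32$. It extends continuously by zero to the rest of $P$.

After a number of steps depending only on the constants, $h\le h_1$ everywhere. Each step has length at most $\theta\sqrt g$ and multiplies $g$ by at most $3/2$. The total displacement is therefore bounded by a constant times the initial value of $\sqrt g$. An application of (i) completes the proof. □

**Lemma 3.4** *Let $0\le j\le m$. For small $\delta>0$, a mapping $\sigma:S^{j-1}\to Z^{reg}$ with $\|\sigma\|\le\delta$ extends to a mapping $D^j\to Z$ whose values have norm $O(\delta)$ and corank less than $k$.* □

**Proof:** Let $j\ge1$, and write points of the open disc as $\rho s$ with $s\in S^{j-1}$. Put

$$y=\min(1,2\rho)\,\sigma(s),\qquad\tau=\delta\min(1,2-2\rho).$$

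Then $|G(y)|=O(\tau^2)$. Choose a continuous unit vector $\xi\in L$ over the open disc such that

$$|A(y)\xi|\le\tau,\qquad|\langle A(y),G''(y)(\xi,\cdot)|_L\rangle|\le\tau^2.$$

To do so, approximate this family of operators $L\to R^{k+1}$ by a surjective family. Its kernels have dimension at least $2(k+m)-k-1\ge m+1$, so they admit a nonvanishing section by Lemma 2.1. If $j=0$, take $y=0$, $\tau=\delta$ and any unit vector $\xi$.

For $x=y+\tau\xi$ we have $|G(x)|=O(\tau^2)$ and

$$A(x)=A(y)+\tau G''(y)(\xi,\cdot)|_L+O(\tau^2).$$

The norm of $G''(y)(\xi,\cdot)|_L$ is bounded below, and the scalar product of the first two terms is $O(\tau^3)$. Hence $\omega(x)\ge\beta\tau^2$, with $\beta>0$ independent of $\delta$.

Lemma 3.3(ii) now applies with $h_0$ independent of $\delta$. It gives $x^*\in Z$ with $\omega(x^*)>0$ and $\|x^*-y\|=O(\tau)$. The last estimate shows that $x^*$ extends continuously by $\sigma$ to the boundary. □

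**Proof of Theorem 3.1:** We show by induction on the corank that every point of $Z$ is an $m$-point for $Z^{reg}$. Near a regular point $Z$ is a Banach manifold, so this is clear there.

Near a point of corank $k$, fill a small sphere in $Z^{reg}$ by the small disc of Lemma 3.4. All points of that disc are $m$-points for $Z^{reg}$ by induction. Lemma 2.3 replaces it by an arbitrarily close disc in $Z^{reg}$ with the same boundary. This completes the induction. The case $j=0$ proves density.

By Lemma 2.3, a sphere in $Z^{reg}$ of dimension $j<m$ which bounds a disc in $Z$ also bounds one in $Z^{reg}$. This proves injectivity.

Every point is also an $m$-point for $Z$ itself: cone off a small sphere in the chart, and apply Lemma 3.3(i), which does not move zeros of $G$. Now let $S^j\to Z$, $j<m$, be based at a regular point. Approximate it by a based mapping into $Z^{reg}$. Apply Lemma 2.3, with $Y=Z$, to the constant homotopy on $S^j\times[0,1]$. It shows that a sufficiently close approximation is based homotopic to the original mapping. This proves surjectivity. □

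**Remark.** The range $j<m$ cannot be enlarged, whatever the corank. Given $k$, take Hurwitz–Radon matrices $E_1,\dots,E_k$ of size $i\ge k$, so that $\sum\lambda_lE_l$ is orthogonal for $|\lambda|=1$. Put

$$G(x,y)=(\langle x,E_ly\rangle)_{l=1}^k,\qquad x,y\in R^i.$$

The origin is the only abnormal point. It has corank $k$ and index $i$, so $m=i-k$.

The complement of $Z$ in $S^{2i-1}$ is homotopy equivalent to $\{(\lambda,z)\in S^{k-1}\times S^{2i-1}\mid\lambda G(z)>0\}$; see [3, Lemma 1]. This set retracts onto $S^{k-1}\times S^{i-1}$. Alexander duality gives $\tilde H_m(Z^{reg})\ne0$, while the cone $Z$ is contractible. By the theorem and the Hurewicz theorem, injectivity fails on $\pi_m$. □

## 4 Regular Controls of the Lagrange Problem

**Theorem 4.1 (Fibration Theorem)** *For a smooth system (1.1) the following are equivalent.*

*(i) Property (C) holds.*

*(ii) For every domain $V$ and every $q^0\in V$, the regular controls whose trajectories from $q^0$ stay in $V$ form a weakly contractible subset of $W$. The end-point mapping is a Serre fibration of this subset onto $V$.*

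*(iii) For every domain $V$ and all $q^0,q^1\in V$, the natural mapping from the regular controls steering $q^0$ to $q^1$ within $V$ to the continuous paths from $q^0$ to $q^1$ in $V$ is a weak homotopy equivalence.* □

Comparison with the path fibration shows that (ii) implies (iii), and (iii) plainly implies (i). Since (C) is inherited by domains, it remains to prove (ii) for $V=M$.

**Lemma 4.2** *Let $(x_p,w_p)$ be an $L_1$-family of regular pairs, with end-points $y_p$. There are $\varepsilon>0$ and a continuous mapping $\xi(p,x,y)$ into a finite-dimensional subspace of $W$, defined for $d(x,x_p)\le\varepsilon$ and $d(y,y_p)\le\varepsilon$, with the following properties. It vanishes at $(p,x_p,y_p)$, and $w_p+\xi(p,x,y)$ is a regular control steering $x$ to $y$.* □

**Proof:** By compactness there is a finite-dimensional subspace $\Xi\subset W$ on which all the operators $F'_w(x_p,w_p)$ are onto. Choose right inverses $R_p:T_{y_p}M\to\Xi$ continuously. The mappings

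$$z\longmapsto\exp_{y_p}^{-1}F(x,w_p+R_pz)$$

and their derivatives in $z$ are jointly continuous. At $x=x_p$, $z=0$, the value is zero and the derivative is the identity. The implicit function theorem with continuous parameters applies, uniformly in $p$. □

Concatenation with varying durations is not continuous in $L_\infty$, so we pass temporarily to another space. An *arc* is a triple $(x,T,u)$, with $T\ge0$ and $u\in L_\infty^r[0,T]$, for which the solution of $\dot q=f(q,u)$, $q(0)=x$, exists on $[0,T]$. Extend $u$ by zero. On the arcs with $\|u\|_\infty\le N$ use the metric

$$d(x,x')+|T-T'|+\|u-u'\|_{L_1},$$

and give the set of all arcs the direct limit topology.

A compact family of arcs has uniformly bounded controls. Restriction and concatenation are continuous on such families. We write $\alpha\beta$ for $\alpha$ followed by $\beta$; this product is strictly associative.

Uniformly convergent, uniformly bi-Lipschitz changes of time preserve $L_1$-convergence. Hence an $L_1$-family defines a continuous family of arcs. Conversely, a compact family of arcs with $T>0$ comes from the $L_1$-family $w=(\log T,u(T\,\cdot))$. So Lemma 4.2 also allows us to move the ends of a compact family of regular arcs slightly.

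Let $\mathcal R$ be the space of regular arcs starting at $q^0$. Let $E:\mathcal R\to M$ be the end-point mapping, and put $\mathcal R(y)=E^{-1}(y)$. By Lemma 4.2, $E$ is a Serre microfibration.

**Lemma 4.3** *Suppose that, in every domain, the set attainable from each point is dense. Then every domain contains a regular arc.* □

**Proof:** We use Krener's argument [12]. Among the piecewise constant controls with trajectories in the domain, choose one for which the end-point, as a function of the positive durations, has maximal rank $d$. Nearby durations sweep out a $d$-dimensional submanifold $N$.

Every field $f(\cdot,u)$ is tangent to $N$, since otherwise one more short piece would raise the rank. Thus $N$ is invariant in a small domain in which it is closed, and density forces $d=n$.

A solution of (2.1) along the chosen arc would annihilate the derivatives with respect to all the durations, because $H=0$. Hence the arc is regular. □

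From now on assume (C). By Lemma 4.3, any two points of a domain are joined in it by a *regular* arc.

Also, any arc $\gamma$ can be *retraced*. Write its trajectory as $\gamma(s)$, $0\le s\le1$. Given $\varepsilon>0$, cut it into short pieces and join the division points in reverse order inside small balls. This produces an arc $\gamma'$ from $\gamma(1)$ to $\gamma(0)$. Its trajectory has a continuous backward parametrization $c(s)$ with

$$d(c(s),\gamma(s))<\varepsilon,\qquad c(0)=\gamma(0),\qquad c(1)=\gamma(1). \tag{4.1}$$

For $s\ge s'$, let $\gamma'_{s,s'}$ be the part of $\gamma'$ from $c(s)$ to $c(s')$.

The next statement is the main step.

**Proposition 4.4** *For any arc $\gamma$ from $y$ to $z$, the mapping*

$$r_\gamma:\mathcal R(y)\to\mathcal R(z),\qquad r_\gamma(\alpha)=\alpha\gamma,$$

*is a weak homotopy equivalence.* □

**Proof:** We begin with injectivity. Let $\alpha_p$, $p\in S^j$, be a family in $\mathcal R(y)$. The arcs $\alpha_p\gamma|_{[0,s]}$ form a compact regular family. Take $\varepsilon$ from Lemma 4.2, and only then choose $\gamma'$ as in (4.1).

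Correct $\alpha_p\gamma|_{[0,s]}$ to an arc $A_{p,s}$ from $q^0$ to $c(s)$. Then $A_{p,s}\gamma'_{s,0}$ is a homotopy in $\mathcal R(y)$ from $\alpha_p$ to $\alpha_p\gamma\gamma'$. Consequently, if the family $\alpha_p\gamma$ is homotopic to a constant, so is $\alpha_p$. Thus, for every arc $\gamma$, the mapping $r_\gamma$ is injective on $\pi_j$ for all $j\ge0$.

For surjectivity we must keep track of base points. Fix $\alpha\in\mathcal R(y)$, and a regular arc $\ell$ from $z$ to some point $z'$. Apply Lemma 4.2 to the two families $\alpha\gamma|_{[0,s]}$ and $\gamma|_{[s,1]}\ell$. For $x$ near $\gamma(s)$ it gives regular arcs $A_s(x)$ from $q^0$ to $x$, and $L_s(x)$ from $x$ to $z'$. They satisfy

$$A_s(\gamma(s))\,L_s(\gamma(s))=\alpha\gamma\ell. \tag{4.2}$$

Choose $\gamma'$ so close to $\gamma$ that $A_s=A_s(c(s))$ and $L_s=L_s(c(s))$ are defined. Consider the paths of arcs

$$a_s=A_s\gamma'_{s,0},\qquad b_s=\gamma'_{1,s}L_s.$$

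The first joins $\alpha$ to $\alpha\gamma\gamma'$. The second joins $\gamma'\gamma\ell$ to $\ell$.

They give two ways of cancelling a pair of legs in $\alpha\gamma\gamma'\gamma\ell$. We show that these are homotopic, in analogy with the zigzag identity for adjoint functors. Consider the triangle in $\mathcal R(z')$

$$A_s\,\gamma'_{s,s'}\,L_{s'},\qquad0\le s'\le s\le1.$$

Two of its sides are $a_s\gamma\ell$ and $\alpha\gamma b_{s'}$. The third is the loop $A_sL_s$ based at $\alpha\gamma\ell$. Moving $c(s)$ to $\gamma(s)$ along the short geodesic contracts this loop, by (4.2). Therefore the reverse of $a_s\gamma\ell$ is homotopic to $\alpha\gamma b_s$ with fixed ends.

Now let $\beta_p$ be a sphere in $\mathcal R(z)$ based at $\alpha\gamma$. The sphere $\beta_p\gamma'$ lies in $\mathcal R(y)$. Move its base point back along $a_s$ to obtain a class $\tilde\alpha$ based at $\alpha$.

The homotopy $\beta_pb_s$ joins $\beta_p\gamma'\gamma\ell$ to $\beta_p\ell$, and its base point follows $\alpha\gamma b_s$. By the preceding paragraph,

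$$(r_\ell)_*(r_\gamma)_*\tilde\alpha=(r_\ell)_*[\beta].$$

We have already proved that $(r_\ell)_*$ is injective, so $(r_\gamma)_*\tilde\alpha=[\beta]$.

Finally, for any $\beta\in\mathcal R(z)$, the path $\beta b_s$ and injectivity of $r_\ell$ on $\pi_0$ show that $\beta\gamma'\gamma$ and $\beta$ lie in the same path component. This gives surjectivity on $\pi_0$. □

**Proposition 4.5** *The mapping $E:\mathcal R\to M$ is a surjective Serre fibration, and $\mathcal R$ is weakly contractible.* □

**Proof:** Surjectivity was noted after Lemma 4.3. Being a Serre fibration is a local property over the base. We compare $E$ with a product, by a device used for microfibrations in [17].

Fix $y_0\in M$. Apply Lemma 4.2 to a regular loop at $y_0$. This gives a continuous family of arcs $\tau(y)$ from $y$ to $y_0$, with uniformly bounded controls, for $y$ in a neighborhood $O$ of $y_0$. Put

$$Y=\mathcal R(y_0),\qquad\varphi:E^{-1}(O)\to Y,\qquad\varphi(\alpha)=\alpha\,\tau(E(\alpha)).$$

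Let $X$ consist of the pairs $(\alpha,\sigma)$, where $\alpha\in E^{-1}(O)$ and $\sigma:[0,1]\to Y$ starts at $\varphi(\alpha)$. Define

$$\Pi:X\to Y\times O,\qquad\Pi(\alpha,\sigma)=(\sigma(1),E(\alpha)).$$

The fibres of $\Pi$ are homotopy fibres of the mappings $r_{\tau(y)}$. They are weakly contractible by Proposition 4.4.

Moreover, $\Pi$ is a Serre microfibration. Given a disc $(\alpha_p,\sigma_p)$ and a homotopy $(\beta_{p,t},y_{p,t})$ of its image, lift $y_{p,t}$ to $\alpha_{p,t}$ for small $t$. Then extend $\sigma_p$ at its beginning by the reversed track of $\varphi(\alpha_{p,t})$, and at its end by the track of $\beta_{p,t}$. Allot a parameter interval of length $t/3$ to each added piece. This gives the required lift.

By Lemma 2.2, $\Pi$ is a Serre fibration. To lift a homotopy $y_{p,t}$ in $O$ from a given disc $\alpha_p$, lift $(\varphi(\alpha_p),y_{p,t})$ through $\Pi$, starting with constant paths $\sigma_p$, and keep the first component. Thus $E$ is a Serre fibration.

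For contractibility take a compact family $\alpha_p$ in $\mathcal R$. Its controls define regular arcs $\alpha_p^x$ from all points $x$ of a small ball about $q^0$. Choose a regular loop $\ell$ at $q^0$ inside this ball. The family $\ell|_{[0,s]}\,\alpha_p^{\ell(s)}$ deforms $\alpha_p$ to $\ell\alpha_p$ in $\mathcal R$. Shortening the second factor then deforms it to $\ell$. □

It remains to return to the uniform topology.

**Lemma 4.6** *Let $\alpha_p\in\mathcal R$ be a continuous family over a compact polyhedron $K$. Suppose that over a subpolyhedron $K_0$ it is represented by an $L_\infty$-continuous family $w_p\in W$. Then $w_p$ extends to an $L_\infty$-continuous family of regular controls over $K$, with end-points $E(\alpha_p)$.* □

**Proof:** Let $T_p$ be the duration of $\alpha_p$. The functions $e^{v_p}/T_p$, $p\in K_0$, lie in the convex set of bounded probability densities that are bounded away from zero. Extend them continuously to $K$ within this set, and parametrize the arcs accordingly. We obtain an $L_1$-family $w_p$ over $K$ representing $\alpha_p$.

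Let $\bar w$ be any $L_\infty$-continuous extension of $w|_{K_0}$ to $K$. For an integer $\nu$, the set $O_0=\{\|\bar w_p-w_p\|_{L_1}<1/\nu\}$ is a neighborhood of $K_0$. Cover its complement by finitely many open sets $O_i$, disjoint from $K_0$, on which $\|w_{p_i}-w_p\|_{L_1}<1/\nu$ for some $p_i$. With a subordinate partition of unity put

$$w^\nu_p=\chi_0(p)\bar w_p+\sum_{i\ge1}\chi_i(p)w_{p_i}.$$

These families are $L_\infty$-continuous and agree with $w$ on $K_0$. They are uniformly bounded, and converge to $w^\infty=w$ in $L_1$ uniformly in $p$.

For large $\nu_0$, the controls $w_p^\nu$, $\nu_0\le\nu\le\infty$, therefore form a single regular $L_1$-family. Apply Lemma 4.2 to it. For a large finite $\nu$ it corrects the end-points of $w^\nu_p$ to $E(\alpha_p)$. The correction is $L_\infty$-continuous and vanishes on $K_0$. □

**Proof of Theorem 4.1:** A lifting problem for regular controls, or the problem of filling a sphere of regular controls, can be solved in $\mathcal R$ by Proposition 4.5. Lemma 4.6 converts the solution into one in $W$. This proves (ii). □

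In particular, if $M=R^n$ and (C) holds, then the end-point mapping has a continuous right inverse $R^n\to W$.

## 5 Index Theorems for Admissible Sets

We return to the full admissible set $\Omega$, and write $\Omega^{reg}$ for its regular part.

**Theorem 5.1 (Homotopy Groups of the Admissible Set)** *Let (1.1) be smooth and have property (C). Suppose that every abnormal control $w$ steering $q^0$ to $q^1$ satisfies*

$$\operatorname{ind}w\ge\operatorname{corank}w+m,$$

*where $m\ge0$. Then $\Omega\to\mathcal P$ induces bijections on $\pi_j$ for $0\le j<m$. If all these controls have infinite index, then $\Omega\to\mathcal P$ is a weak homotopy equivalence.* □

**Proof:** The composite $\Omega^{reg}\to\Omega\to\mathcal P$ is a weak equivalence by Theorem 4.1. Apply Theorem 3.1 to the first arrow. □

We next show that, under analyticity and a compactness assumption, a failure of (C) itself produces an abnormal extremal of index zero.

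**Theorem 5.2 (Alternative for Analytic Systems)** *Let $M$ and $f$ be real analytic, and let $n\ge2$. Suppose there is a closed ball $U\subset R^r$ such that $f(q,U)=f(q,R^r)$ for all $q$; this holds, for instance, if $f$ is periodic in each control variable. Then at least one of the following holds.*

*(a) Some abnormal extremal has a multiplier with nonnegative second variation.*

*(b) Property (C) holds, and $\Omega\to\mathcal P$ is a weak homotopy equivalence for every pair of end-points.* □

**Proof:** Assume that (a) fails. Call a relatively closed subset $\mathcal A$ of a domain $V$ *invariant* if trajectories in $V$ starting in $\mathcal A$ remain in $\mathcal A$. Call $y\in\mathcal A$ *supported* if there is a smooth function $S$ near $y$ with

$$S(y)=0,\qquad d_yS\ne0,\qquad S\ge0\ \text{ on }\mathcal A.$$

Nearest points to points outside $\mathcal A$ are supported. Hence the supported points are dense in $\partial\mathcal A$. We use the following observation.

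(∗) *No trajectory in $V$ of positive duration starts in an invariant set and ends at one of its supported points.*

Indeed, $S\circ F$ would have a local minimum at the corresponding control. Then $d_yS$ would be a multiplier with nonnegative second variation.

We also use two facts about bounded subanalytic sets [11]. A family of nonempty such sets has a subanalytic selection. A bounded subanalytic mapping is analytic on the strata of a finite stratification satisfying the frontier condition.

*Step 1. Zero belongs to the convex hull of $f(q,U)$ for every $q$.*

Otherwise there are local coordinates $(x_1,x')$ in which $f=(f^1,f')$ and $f^1>0$ for all $u$. Put

$$h(q,p)=\min_{u\in U}\frac{\langle p,f'(q,u)\rangle}{f^1(q,u)},\qquad p\in R^{n-1}.$$

Near some point $(\bar q,\bar p)$ with $\bar p\ne0$, the minimum is attained at an analytic function $u(q,p)$. By the method of characteristics, the equation

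$$\partial S/\partial x_1+h(q,\partial S/\partial x')=0$$

has a smooth local solution with $S(\bar q)=0$ and $\partial S/\partial x'(\bar q)=\bar p$.

Then $\langle dS,f(q,u)\rangle\ge0$ for all $u$, with equality for the feedback $u(q,\partial S/\partial x')$. The set $\{S\ge0\}$ is invariant in a small domain, and the feedback trajectory from $\bar q$ contradicts (∗).

*Step 2. A nonempty invariant set $\mathcal A\subset V$ equals $V$.*

Suppose not, and work in a small coordinate ball about a point of $\partial\mathcal A$. By Step 1 we can stratify this ball so that each stratum carries analytic controls $u_0,\dots,u_l$ and positive analytic functions $a_0,\dots,a_l$ with

$$\sum_{i=0}^l a_if_i=0,\qquad f_i(q)=f(q,u_i(q)). \tag{5.1}$$

Choose a supported point $y$ whose stratum $N$ has the largest possible dimension. All other strata meeting a small neighborhood of $y$ have larger dimension, so they contain no supported points. Thus $\partial\mathcal A\subset N$ near $y$.

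Extend $u_i$ and $a_i$ smoothly off $N$, and put $X=\sum_{i\ge1}(a_i/a_0)f_i$. The forward flow of $X$ preserves $\mathcal A$, by the product formula for flows. On $N$ we have $X=-f_0$.

We claim that the $X$-trajectory from $y$ stays in $N$ for a short time. This is clear if $\dim N=n$, or if $\mathcal A\subset N$ near $y$. Each local component of the complement of $N$ either lies in $\mathcal A$ or misses it. So the only remaining possibility is that $N$ is a hypersurface and $\mathcal A$ is locally one of its closed sides. Then every $f_i$ points weakly into $\mathcal A$ along $N$, and (5.1) forces all of them to be tangent to $N$. The claim follows.

This short trajectory, run backwards, is a trajectory of $f_0$ in $\mathcal A$ ending at $y$. That contradicts (∗).

*Step 3. Property (C) holds.*

The closure of an attainable set in $V$ is invariant. By Step 2, all attainable sets are dense.

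The same holds for the reversed system. To see this, let $\Phi_w$ be the flow of a control $w$ close to one steering $x$ to $y$. In local coordinates,

$$\Phi_w(x)-y=\Lambda(w)\big(x-\Phi_w^{-1}(y)\big),$$

with a smooth invertible matrix $\Lambda(w)$. Hence the direct and reversed trajectories have the same second variations, and (a) fails for $-f$ as well.

By Lemma 4.3, $V$ contains a regular arc. Its control remains regular from nearby initial points. Therefore the dense set attainable from any $x\in V$ has an interior point. This interior meets the dense set of points from which a given $y\in V$ is attainable. This proves (C).

*Step 4. Every abnormal extremal has infinite index.*

Fix a multiplier, and cut the extremal into $\nu$ pieces. Each piece is abnormal, with the restricted adjoint solution. Since (a) fails, each piece has a control variation with negative second variation, whose state variation vanishes at both ends of the piece.

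Extend these variations by zero. The second variation is the integral of a quadratic form in the state and control variations, so they are mutually orthogonal. The index is at least $\nu$, and $\nu$ is arbitrary.

Theorem 5.1 now gives (b). □

Theorem 5.2 applies to systems that do have abnormal extremals. Let $X_1,\dots,X_4$ be an analytic frame on a four-dimensional manifold, and take

$$f=\cos u_1\,X_1+\sin u_1\,X_2+\cos u_2\,X_3+\sin u_2\,X_4.$$

Conditions (2.1) make $\partial^2H/\partial u^2$ nondegenerate and traceless. The Legendre condition therefore fails for every multiplier, and (a) is excluded.

We end with an example showing that an extremal of finite positive index does change the homotopy groups. It is a controllable modification of the example in [4]:

$$\dot x=\cos u,\qquad\dot y=\sin u,\qquad\dot z=(\sin^2u-y^2)\cos u.$$

The velocities span $R^3$ and have mean zero in $u$, so zero is interior to their convex hull. An invariant set can therefore have no supported point, in either direction of time. Property (C) follows as in Step 3.

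Take $q^0=0$ and $q^1=(T,0,0)$, where $i\pi<T<(i+1)\pi$ and $i\ge1$. The closed set $\Sigma=\{w\in\Omega\mid u=0\}$ consists of the parametrizations of one abnormal extremal of corank 1. Its second variation is a multiple of

$$\int_0^T(y'^2-y^2)\,dx,\qquad y(0)=y(T)=0,$$

so its index is $i$.

Choose $0<\delta<\pi/2$ with $\cos\delta>T/((i+1)\pi)$, and let $\mathcal N=\{w\in\Omega\mid\|u\|_\infty<\delta\}$. Trajectories of controls in $\mathcal N$ are graphs over $x$, and they satisfy

$$\int_0^T(y'^2\cos^2u-y^2)\,dx=0,\qquad y'=\tan u. \tag{5.2}$$

Let $b:\mathcal N\to R^i$ give the first $i$ sine Fourier coefficients of $y$. By (5.2) and the choice of $\delta$, it vanishes only on $\Sigma$. By excision it induces a homomorphism

$$H_i(\Omega)\to H_i(\Omega,\Omega\setminus\Sigma)=H_i(\mathcal N,\mathcal N\setminus\Sigma)\to H_i(R^i,R^i\setminus0). \tag{5.3}$$

For small $b\ne0$ substitute into (5.2)

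$$y=\sum_{l=1}^ib_l\sin\frac{l\pi x}T+\kappa\sin\frac{(i+1)\pi x}T.$$

After division by $|b|^2$, the implicit function theorem gives a continuous simple root $\kappa(b)>0$ of order $|b|$. Parametrizing by $x=Tt$, we obtain an $i$-disc in $\mathcal N$ centered on $\Sigma$. Its other points are regular, because varying $\kappa$ moves the remaining end-point coordinate $z$.

By Theorem 4.1, $\Omega^{reg}$ is weakly contractible, so the boundary of this disc bounds another disc in $\Omega^{reg}$. The two discs form a sphere which (5.3) sends to a generator. Hence $\pi_i(\Omega)\ne0$, although $\mathcal P$ is contractible.

Thus an extremal whose index exceeds its corank by $m$ can change the homotopy group in degree $m+1$. We have not determined whether Theorem 5.1 remains true in the one intermediate degree $j=m$.

## References

[1] A.A. Agrachev. Quadratic mappings in geometric control theory, *J. Soviet Math.* **51** (1990), 2667–2734.

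[2] A.A. Agrachev, F. Boarotto and A. Lerario. Homotopically invisible singular curves, arXiv:1603.08937.

[3] A.A. Agrachev and A. Lerario. Systems of quadratic inequalities, arXiv:1012.5731.

[4] A.A. Agrachev and A.V. Sarychev. On abnormal extremals for Lagrange variational problems, *J. Math. Systems Estim. Control* **5** (1995), no. 1, 1–31.

[5] A.A. Agrachev and A.V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **13** (1996), 635–690.

[6] A.V. Arutyunov. Second-order conditions in extremal problems. The abnormal points, *Trans. Amer. Math. Soc.* **350** (1998), 4341–4365.

[7] F. Boarotto and A. Lerario. Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry, arXiv:1502.07452.

[8] R.L. Bryant and L. Hsu. Rigidity of integral curves of rank 2 distributions, *Invent. Math.* **114** (1993), 435–461.

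[9] F. Colonius, E. Kizil and L.A.B. San Martin. Covering space for monotonic homotopy of trajectories of control systems, *J. Differential Equations* **216** (2005), 324–353.

[10] J. Dominy and H. Rabitz. Dynamic homotopy and landscape dynamical set topology in quantum control, *J. Math. Phys.* **53** (2012), 082201.

[11] L. van den Dries and C. Miller. Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[12] A.J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* **12** (1974), 43–52.

[13] M. Larsen and A. Lindenstrauss. The higher connectivity of intersections of real quadrics, arXiv:math/0508388.

[14] J. Martínez-Aguinaga and Á. del Pino. Classification of tangent and transverse knots in bracket-generating distributions, arXiv:2210.00582.

[15] E. Michael. Continuous selections II, *Ann. of Math.* **64** (1956), 562–580.

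[16] Á. del Pino and F. Presas. Flexibility for tangent and transverse immersions in Engel manifolds, arXiv:1609.09306.

[17] G. Raptis. On Serre microfibrations and a lemma of M. Weiss, *Glasgow Math. J.* **59** (2017), 649–657.

[18] A.V. Sarychev. On homotopy properties of the space of trajectories of a completely nonholonomic differential system, *Soviet Math. Dokl.* **42** (1991), 674–678.

[19] M. Weiss. What does the classifying space of a category classify?, *Homology Homotopy Appl.* **7** (2005), 185–195.
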